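# Weak Solutions of Generalized Variational Inequalities with Unbounded Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which compact convex subsets $K$ of a Banach space the generalized variational inequality has a weak solution for every upper semicontinuous operator, when the values of the operator may be unbounded. No infinite dimensional $K$ has this property. A semialgebraic $K\subset\mathbb R^n$ has it if and only if it is locally nonconical, so it holds for a circular cylinder and fails for a circular cone. Our counterexamples are single valued except at one point. For operators with only finitely many unbounded values, we characterize the admissible sets among all compact convex sets. For generalized quasi-variational inequalities, the corresponding property holds exactly when $\dim K\le1$.

## I. INTRODUCTION

Existence theorems for set valued variational inequalities usually assume that the operator has compact values. Let $X$ be a real Banach space, $K\subset X$ a nonempty compact convex set, and $F:K\to2^{X^*}$, $G:K\to2^K$ maps with nonempty values. The generalized quasi-variational inequality $GQVI(K,F,G)$ is the following problem:

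> Find $x_0\in G(x_0)$ and $y_0\in F(x_0)$ with $\langle y_0,x_0-u\rangle\le0$ for every $u\in G(x_0)$.

When $G\equiv K$ it is the generalized variational inequality $GVI(K,F)$. We call $x_0\in G(x_0)$ a *weak solution* if
$$\inf_{y\in F(x_0)}\langle y,x_0-u\rangle\le0\qquad\text{for every }u\in G(x_0).$$
Every solution gives a weak solution. The converse holds when $F(x_0)$ is convex and weak* compact, by the minimax theorem.

Lunsford [9, Theorems 3.1 and 3.2] obtained weak solutions from closedness conditions that ask for neither compactness nor convexity of the values of $F$. Upper semicontinuous operators are covered through [9, Theorem 4.1], but there weak* compact values or sequential boundedness are assumed. Enlarging $F(x)$ only makes the weak inequality easier to satisfy, so one might expect this assumption to be removable. We show that the answer depends on the shape of $K$.

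The closest earlier results do not settle this question. The classical theorem of Chan and Pang [5] assumes compact values, as does Cubiotti's theorem [6] for discontinuous operators on $\mathbb R^n$. The quasiequilibrium theorems of Castellani, Giuli and Pappalardo [4] require the sets $\{u\in K:\inf_{y\in F(x)}\langle y,x-u\rangle>0\}$ to depend at least lower semicontinuously on $x$. With unbounded values this can fail even for constant $F$. The infinite dimensional counterexample of Frasca and Villani [7] exploits weak continuity of the operator, whereas ours are upper semicontinuous in norm.

The relevant geometric notions are local nonconicality, studied by Akemann, Shell and Weaver [1], and a path version of its failure, which we call a conical path. In Section III we prove the following for $GVI(K,F)$.

- If $K$ is locally nonconical, every upper semicontinuous $F$ has a weak solution. If $K\subset\mathbb R^n$ is semialgebraic, the converse holds.
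- Every infinite dimensional $K$ carries an upper semicontinuous $F$, single valued off one point, that has no weak solution.
- For arbitrary $K$, all upper semicontinuous operators with finitely many unbounded values have weak solutions if and only if $K$ has no conical path.

In Section IV we determine which implications between the continuity conditions of [9] survive without boundedness, and we treat moving constraints. Section V applies the results to particular domains.

One case is not fully decided. For finite dimensional sets that are not semialgebraic, with no limit on the number of unbounded values, local nonconicality is sufficient and the absence of conical paths is necessary. Example 5.3 shows that the first condition is not necessary. We do not decide whether the second is sufficient.

## II. PRELIMINARIES

Throughout, $K$ is a nonempty compact convex subset of $X$, and set valued maps have nonempty values. The map $F$ is upper semicontinuous if $\{x:F(x)\subset N\}$ is open in $K$ for each open $N\subset X^*$. The map $G$ is lower semicontinuous if $\{x:G(x)\cap N\neq\emptyset\}$ is open in $K$ for each open $N\subset X$. We use six conditions from [9, Section IV] and keep their numbers.

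- **(1)** The set $\{(x,w)\in K\times K:\inf_{y\in F(x)}\langle y,x-w\rangle\le0\}$ is closed.
- **(3)** The set $\Sigma=\{x\in K:\sup_{w\in G(x)}\inf_{y\in F(x)}\langle y,x-w\rangle>0\}$ is open in $K$.
- **(4)** For each $z\in K-K$, the set $\{x\in K:\inf_{y\in F(x)}\langle y,z\rangle\le0\}$ is closed.
- **(5)** For each $w\in K$, the set $\{x\in K:\inf_{y\in F(x)}\langle y,x-w\rangle\le0\}$ is closed.
- **(6)** $F$ is upper semicontinuous for the norm topology of $X^*$.
- **(7)** $F$ is upper semicontinuous for the weak* topology of $X^*$.

Let $Y=\operatorname{span}(K-K)=\bigcup_{t>0}t(K-K)$, and put
$$D(x)=\Big\{d\in Y:\sup_{y\in F(x)}\langle y,d\rangle<0\Big\}.$$
This is a convex cone that does not contain $0$. It is open in $Y$ when $F(x)$ is bounded. A point $x\in G(x)$ is a weak solution exactly when $x+D(x)$ misses $G(x)$.

**Lemma 2.1.** *We have $(6)\Rightarrow(7)\Rightarrow(4)$. Under (4), the set $\{x:d\in D(x)\}$ is open in $K$ for each $d\in Y$.*

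*Proof.* The first implication is clear. If (7) holds and $\inf_{y\in F(x)}\langle y,z\rangle>\delta>0$, then $F(x')\subset\{y:\langle y,z\rangle>\delta\}$ for $x'$ near $x$. This gives (4). For the last assertion, apply (4) to $z=-d/t$ with $t$ large. ∎

Following [1], we call $K$ *locally nonconical* (LNC) if, for all $x,u\in K$, we have $x'+\frac12(u-x)\in K$ for every $x'\in K$ sufficiently near $x$. Planar convex sets, strictly convex sets, polytopes and zonoids are LNC, and the class is closed under finite products and intersections [1]. Related properties are studied in [2, 11].

A *conical path* of $K$ is a continuous map $\gamma:[0,\infty)\to K$ that converges to a point $z$ as $t\to\infty$ and for which some vector $e$ satisfies
$$z+e\in K,\qquad \gamma(t)+se\notin K\quad(t\ge0,\ s>0).$$
Thus the direction $e$ is feasible at the limit but at no point of the path. Necessarily $e\ne0$. We will find such paths by the next lemma.

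**Lemma 2.2.** *Let $\sigma:[0,\infty)\to K$ be continuous with $\sigma(t)\to x_0$. Suppose that $x_0+(1+\delta)e\in K$ for some $e\in X$ and $\delta>0$, while $\sigma(t)+e\notin K$ for all $t$. Then $K$ has a conical path.*

*Proof.* The set $\{x\in K:x+e\notin K\}$ is open in $K$. After inscribing a fine polygon in $\sigma$ on each interval $[k,k+1]$, we may therefore assume that $\sigma$ is piecewise affine.

The function $\rho(x)=\max\{s\ge0:x+se\in K\}$ is finite, concave and upper semicontinuous on $K$. Its restriction to a polytope $T\subset K$ is continuous. Indeed, for $p\in T$ and $0<\varepsilon<1$, the set $(1-\varepsilon)p+\varepsilon T$ is a neighborhood of $p$ in $T$, and $\rho\ge(1-\varepsilon)\rho(p)$ on it. Hence
$$h(t,\lambda)=\rho\big((1-\lambda)\sigma(t)+\lambda x_0\big)$$
is continuous on $[0,\infty)\times[0,1]$.

Since $h$ is concave in $\lambda$ and $h(t,0)<1<h(t,1)$, there is exactly one $\lambda(t)$ with $h(t,\lambda(t))=1$. The function $\lambda(\cdot)$ is bounded and has closed graph, so it is continuous. Put
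$$\gamma(t)=(1-\lambda(t))\sigma(t)+\lambda(t)x_0+e.$$
Then $\gamma(t)\in K$, $\rho(\gamma(t))=0$, and $\gamma(t)\to z=x_0+e$. As $z+\delta e\in K$, this is a conical path with direction $\delta e$. ∎

We also need three standard results.

**Lemma 2.3 (Michael [10]).** *Let $G:K\to2^K$ be lower semicontinuous with closed convex values. Every continuous selection of $G$ on a closed, possibly empty, subset of $K$ extends to a continuous selection on $K$.*

**Lemma 2.4 (Curve selection [3, Theorem 2.5.5]).** *If $A\subset\mathbb R^n$ is semialgebraic and $x\in\overline A$, there is a continuous $g:[0,1]\to\mathbb R^n$ with $g(0)=x$ and $g((0,1])\subset A$.*

**Lemma 2.5 (Fixed point index [8]).** *Let $\Phi:K\to K$ be continuous, and let $U$ be open in $K$ with the fixed points of $\Phi$ in $U$ forming a compact set. There is an integer $\operatorname{ind}(\Phi,U)$ with these properties:*

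(i) *$\operatorname{ind}(\Phi,K)=1$.*

(ii) *If finitely many disjoint open sets $U_j\subset U$ contain all fixed points in $U$, then $\operatorname{ind}(\Phi,U)=\sum_j\operatorname{ind}(\Phi,U_j)$.*

(iii) *The index is constant along a homotopy $\Phi_t$ for which $\{(t,x):x\in U,\ \Phi_t(x)=x\}$ is compact.*

## III. MAIN RESULTS

We begin with existence. The selection argument is of a familiar kind; compare [4, 9]. Hypothesis (N) takes the place of boundedness of the values of $F$.

**Theorem 3.1.** *Let $F$ satisfy (4). Let $G$ be lower semicontinuous with closed convex values, and suppose that $E=\{x:x\in G(x)\}$ is closed and that*

(N) *for all $x\in E$ and $u\in G(x)$, we have $x'+\frac12(u-x)\in G(x')$ for every $x'\in E$ near $x$.*

*Then $GQVI(K,F,G)$ has a weak solution. In particular, if $K$ is LNC, then $GVI(K,F)$ has a weak solution for every $F$ satisfying (4).*

*Proof.* Suppose not. For each $x\in E$ choose $u\in G(x)$ with $d_x=\frac12(u-x)\in D(x)$. By (N) and Lemma 2.1, for all $x'\in E$ near $x$ we have
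$$d_x\in D(x'),\qquad x'+d_x\in G(x').$$
Both requirements are convex in $d_x$. A partition of unity therefore gives a continuous $d:E\to Y$ with $d(x)\in D(x)$ and $x+d(x)\in G(x)$.

By Lemma 2.3, the map $x\mapsto x+d(x)$ extends to a continuous selection $g$ of $G$. Schauder's theorem gives a point $x=g(x)$. Then $x\in E$ and $0=d(x)\in D(x)$, which is impossible. ∎

In the other direction, a conical path allows a single unbounded value to destroy all weak solutions.

**Theorem 3.2.** *Suppose that $K$ has a conical path with limit $z$. Then there is a map $F$ satisfying (6), single valued on $K\setminus\{z\}$ and with $F(z)$ a weak\* closed half-space, such that*
$$\sup_{u\in K}\ \inf_{y\in F(x)}\langle y,x-u\rangle\ge1\qquad\text{for all }x\in K.$$

*Proof.* Let $\gamma$ be the path and $e$ its direction. Since $\gamma(t)\to z$, there is a continuous $\tau:(0,\infty)\to[0,\infty)$, growing fast enough as $r\downarrow0$, such that $\|\gamma(\tau(r))-z\|<r$ for all $r>0$. For $x\in K\setminus\{z\}$ put
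$$c(x)=\gamma\big(\tau(\|x-z\|)\big).$$
Then $c(x)\neq x$. Also $x\ne c(x)+se$ for $s>0$, because those points lie outside $K$. Hence the segment joining $e$ to $c(x)-x$ does not contain $0$. By the Hahn–Banach theorem there is $y_x\in X^*$ with
$$\langle y_x,e\rangle<-1,\qquad\langle y_x,c(x)-x\rangle<-1.$$
The second inequality persists, with the same $y_x$, at points near $x$. A locally finite partition of unity on $K\setminus\{z\}$ now gives a norm continuous $f:K\setminus\{z\}\to X^*$ with
$$\langle f(x),e\rangle<-1,\qquad\langle f(x),c(x)-x\rangle<-1.$$

Define $F(x)=\{f(x)\}$ for $x\ne z$, and $F(z)=\{y:\langle y,e\rangle\le-1\}$. The map $F$ is continuous off $z$. It is upper semicontinuous at $z$ because $F(z)$ contains every value of $F$. The asserted inequality follows by taking $u=c(x)$ for $x\ne z$, and $u=z+e$ for $x=z$. ∎

Akemann, Shell and Weaver proved that no infinite dimensional compact convex set is LNC [1, Theorem 23]. That result supplies a sequence violating the definition. A sequence is not enough for our purpose, as Example 5.3 will show, so we strengthen their theorem to obtain a path.

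**Theorem 3.3.** *Every infinite dimensional compact convex subset $K$ of a Banach space has a conical path. Consequently it carries an operator as in Theorem 3.2.*

*Proof.* The closed span of $K$ is separable, so it admits an injective bounded linear map $T$ into $\ell_2$. This map is a homeomorphism on $K$, and conical paths of $T(K)$ pull back to conical paths of $K$. We may thus work in a Hilbert space.

Let $(a_n)_{n\ge1}$ be dense in $K$, and translate $K$ so that $\sum2^{-n}a_n=0$. Then $0\in K$. Let $H$ be the closed span of $K$, and put
$$P=\{\nu\in H:\langle\nu,x\rangle\le1\text{ for all }x\in K\},\qquad M=\sup\{-\langle\nu,x\rangle:\nu\in P,\ x\in K\}.$$
For $\nu\in P$, the nonnegative numbers $2^{-n}(1-\langle\nu,a_n\rangle)$ have sum $1$. Therefore
$$\langle\nu,a_n\rangle\ge1-2^n\qquad(\nu\in P).\tag{$*$}$$
If $\nu\in H$ is nonpositive on $K$, then $\sum2^{-n}\langle\nu,a_n\rangle=0$ forces $\langle\nu,a_n\rangle=0$ for all $n$, so $\nu=0$. Thus every nonzero $\nu\in H$ has a positive maximum and a negative minimum on $K$. In particular $M>0$.

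Put $K_0=\bigcup_{0\le\lambda<1}\lambda K$, which is dense in $K$. Call $(x,\nu)\in K\times P$ a *support pair* if $\langle\nu,x\rangle=1$.

In Cases 1 and 3 we construct nonempty sets $V_k$, open in $K$, with
$$V_1=K,\qquad\overline{V_{k+1}}\subset V_k,\qquad\operatorname{diam}V_{k+1}\le1/k.$$
Such sets have exactly one common point, and any points $b_k\in V_k$ converge to it.

**Case 1.** $M=\infty$.

Put $b_0=a_1$. Given $V_k$, choose $b_k\in V_k$ among the $a_n$. By $(*)$ there is $R_k$ such that every $\nu\in P$ is at least $-R_k$ on the segment $[b_{k-1},b_k]$. Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)b_k+\varepsilon K\subset V_k$. For $\nu\in P$ and $x\in K$,
$$\langle\nu,(1-\varepsilon)b_k+\varepsilon x\rangle\le1+\varepsilon\langle\nu,x\rangle.$$
Since $M=\infty$, some $\nu_k\in P$ is less than $-2(R_k+1)$ at a point of $V_k$. Let $V_{k+1}$ be a small neighborhood of that point on which this inequality holds.

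Let $x_0$ be the common point of the $V_k$, and put $e=-x_0/2$. Then $x_0+2e=0\in K$. For $x\in[b_{k-1},b_k]$ we have
$$\langle\nu_k,x+e\rangle>-R_k+(R_k+1)=1,$$
so $x+e\notin K$. Lemma 2.2 applies to the polygonal path through $b_0,b_1,\dots$.

**Case 2.** Some $m\in K_0$ has a neighborhood $W$ in $K$ such that $\langle\nu,m\rangle>0$ for every support pair $(x,\nu)$ with $x\in W$.

The linear span of $K$ is $\sigma$-compact and $H$ is infinite dimensional. By Baire's theorem there is $q\in H$ outside that span. For $t>0$ let $\sigma(t)$ be the point of $K$ nearest to $m+q/t$. Then $\sigma$ is continuous and tends to $m$, so $\sigma(t)\in W$ for large $t$.

The vector $m+q/t-\sigma(t)$ is nonzero and attains its maximum over $K$ at $\sigma(t)$. Dividing by this positive maximum gives a support pair $(\sigma(t),\nu_t)$. Choose $\varepsilon>0$ with $(1+2\varepsilon)m\in K$, and put $e=\varepsilon m$. Then $m+2e\in K$, and for large $t$,
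$$\langle\nu_t,\sigma(t)+e\rangle=1+\varepsilon\langle\nu_t,m\rangle>1.$$
Lemma 2.2 applies to a tail of $\sigma$.

**Case 3.** Neither of the preceding cases holds.

Since $M<\infty$, the bipolar theorem gives $-x/M\in K$ for all $x\in K$. Put $\theta=1/(1+M)$ and $\varepsilon=\theta/8$.

Given $V_k$, choose $b_k\in V_k\cap K_0$. As Case 2 fails, there is a support pair $(x_k,\nu_k)$ with $x_k\in V_k$ and $\langle\nu_k,b_k\rangle\le0$. Let $V_{k+1}$ be a small neighborhood of $x_k$ on which $\nu_k>1-\varepsilon$. The common point $u$ of the $V_k$ satisfies $\langle\nu_k,u\rangle>1-\varepsilon$ for every $k$.

Let $\beta$ be the polygonal path through $b_1,b_2,\dots$, and put
$$\sigma(t)=\theta\big(u-\beta(t)\big)=\theta u+(1-\theta)\big(-\beta(t)/M\big)\in K,\qquad e=(1-\varepsilon)u.$$
Then $\sigma(t)\to0$ and $(1-\varepsilon)^{-1}e\in K$.

If $\beta(t)=(1-s)b_k+sb_{k+1}$, then $\langle\nu_k,\beta(t)\rangle\le s$ and $\langle\nu_{k+1},\beta(t)\rangle\le1-s$. So one of these two functionals, say $\nu$, has $\langle\nu,\beta(t)\rangle\le\frac12$. It follows that
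$$\langle\nu,\sigma(t)+e\rangle>\theta\big(\tfrac12-\varepsilon\big)+(1-\varepsilon)^2\ge1+\tfrac\theta2-3\varepsilon>1.$$
Thus $\sigma(t)+e\notin K$, and Lemma 2.2 applies with $x_0=0$. ∎

For semialgebraic sets, Theorems 3.1 and 3.2 together give a complete answer.

**Theorem 3.4.** *For a compact convex semialgebraic set $K\subset\mathbb R^n$, the following are equivalent:*

(a) *$K$ is LNC.*

(b) *$GVI(K,F)$ has a weak solution for every $F$ satisfying (4).*

(c) *$GVI(K,F)$ has a weak solution for every $F$ that satisfies (6), has closed convex values, and is single valued off one point.*

*Proof.* Theorem 3.1 gives (a) ⇒ (b), and Lemma 2.1 gives (b) ⇒ (c).

If (a) fails, there are $x,u\in K$ such that, with $e=\frac12(u-x)$, the point $x$ lies in the closure of the semialgebraic set $K\setminus(K-e)$. By Lemma 2.4 some path in this set converges to $x$. Since $x+2e\in K$, Lemma 2.2 gives a conical path. By Theorem 3.2, (c) fails. ∎

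Our next theorem assumes no regularity of $K$. It shows that conical paths account for every counterexample with finitely many unbounded values.

**Theorem 3.5.** *For a compact convex subset $K$ of a Banach space, the following are equivalent:*

(a) *$K$ has no conical path.*

(b) *$GVI(K,F)$ has a weak solution whenever $F$ satisfies (4) and $F(x)$ is bounded for all but finitely many $x$.*

(c) *$GVI(K,F)$ has a weak solution for every $F$ that satisfies (6), has closed convex values, and is single valued off one point.*

*Proof.* Lemma 2.1 and Theorem 3.2 give (b) ⇒ (c) ⇒ (a).

Assume (a). By Theorem 3.3, $Y$ is finite dimensional. Give $Y$ a Euclidean structure and translate $K$ into $Y$, so that $K$ is the closure of its interior. Suppose that $F$ is as in (b) and has no weak solution. We will construct a conical path.

Let $Z=\{z_1,\dots,z_p\}\subset K$ contain all points with unbounded value. For $x\in K\setminus Z$, the open set $x+D(x)$ meets $K$, and so it meets $\operatorname{int}K$. A vector $d\in D(x)$ with $x+d\in\operatorname{int}K$ keeps both properties at points near $x$. A partition of unity gives a continuous $v:K\setminus Z\to Y$ with
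$$v(x)\in D(x),\qquad x+v(x)\in K.$$

Choose $e_i\in D(z_i)$ with $z_i+2e_i\in K$. Choose $r>0$ so that the open balls $B(z_i;r)$ are disjoint and $e_i\in D(x)$ for $x\in K\cap B(z_i;r)$. Let $\psi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For $t\ge1$ put
$$\varphi_{i,t}(x)=\psi\big(t|x-z_i|/r\big),\qquad d_t(x)=\sum_i\varphi_{i,t}(x)e_i+\Big(1-\sum_i\varphi_{i,t}(x)\Big)v(x),$$
where the last term is taken to be zero on $Z$. Then $d_t(x)$ is jointly continuous and belongs to $D(x)$.

Let $\Pi$ be the nearest point map onto $K$. For $t\ge1$ and integers $m\ge1$, set
$$\Phi_t(x)=\Pi\big(x+d_t(x)\big),\qquad O_m=\bigcup_i\{x\in K\cap B(z_i;r/m):x+e_i\notin K\}.$$
The sets $O_m$ are open in $K$ and decrease with $m$.

We claim that for $t\ge m$ every fixed point $x$ of $\Phi_t$ lies in $O_m$. At such a point, $d=d_t(x)$ satisfies $d\cdot(w-x)\le0$ for all $w\in K$. In particular $d\cdot v(x)\le0$ if $x\notin Z$. Since $d\cdot d>0$, there must be an $i$ with $\varphi_{i,t}(x)>0$ and $d\cdot e_i>0$. Then $|x-z_i|<r/m$ and $x+e_i\notin K$, which proves the claim.

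The components of $O_m$ are open in $K$ and path connected. The fixed points of the maps $\Phi_t$, $m\le t\le m+1$, form a compact subset of $O_m$. This subset meets only finitely many components, each in a compact set.

By Lemma 2.5(i) and (ii), some component $C_1$ of $O_1$ has $\operatorname{ind}(\Phi_1,C_1)\ne0$. Suppose that $C_m$ is a component of $O_m$ with $\operatorname{ind}(\Phi_m,C_m)\neq0$. By (iii), $\operatorname{ind}(\Phi_{m+1},C_m)\neq0$. By (ii) and the claim, some component $C_{m+1}\subset C_m$ of $O_{m+1}$ has $\operatorname{ind}(\Phi_{m+1},C_{m+1})\neq0$.

The nested sets $C_m$ all lie in one ball $B(z_i;r)$. Hence $C_m\subset B(z_i;r/m)$, and $x+e_i\notin K$ for $x\in C_m$. Choose $b_m\in C_m$ and join $b_m$ to $b_{m+1}$ by a path in $C_m$. The concatenation converges to $z_i$. By Lemma 2.2, $K$ has a conical path, contrary to (a). ∎

## IV. COMPARISON OF CONTINUITY CONDITIONS

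For weak* compact values, (6) implies (1) and (5), and it implies (3) when $G$ is lower semicontinuous [9, Theorem 4.1]. We now identify the domains on which these implications hold for arbitrary values, taking $G\equiv K$ in (3). In particular, we will see that (4) implies neither (3) nor (5) in general; compare [9, Theorem 4.1(vi)].

For $0\ne e\in Y$, let $F_e$ be the constant map with value $\{y:\langle y,e\rangle=-1\}$. It satisfies (6), and its cone is $D(x)=\{se:s>0\}$.

**Theorem 4.1.** *Let $G\equiv K$. If $K$ is LNC, then $(4)\Rightarrow(3)$. If $K$ is not LNC, then (3) fails for some $F_e$.*

*Proof.* Let $K$ be LNC and $x\in\Sigma$. Choose $u\in K$ with $d=\frac12(u-x)\in D(x)$. For $x'$ near $x$ we have $d\in D(x')$ and $x'+d\in K$, so $x'\in\Sigma$.

If $K$ is not LNC, there are $x_n\to x$ in $K$ and a vector $e$ with $x+2e\in K$ and $x_n+e\notin K$. Put $s_n=\max\{s\ge0:x_n+se\in K\}$. Passing to a subsequence, let $s_n\to s\le1$. For $F_e$, the points $x_n+s_ne$ lie in $K\setminus\Sigma$, while their limit $x+se$ lies in $\Sigma$. ∎

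The next theorem shows that condition (1) in [9, Theorem 3.1] can be replaced by upper semicontinuity only when $K$ is a segment or a point.

**Theorem 4.2.** (i) *If $\dim K\le1$, then $(4)\Rightarrow(1)$. Moreover, $GQVI(K,F,G)$ has a weak solution whenever $F$ satisfies (4) and $G$ is lower semicontinuous with closed graph and convex values.*

(ii) *If $\dim K\ge2$, then (5), and hence (1), fails for some $F_e$. Moreover, there are a map $F$ satisfying (6), with closed convex values, and a segment valued map $G$ with continuous endpoints, such that $GQVI(K,F,G)$ has no weak solution.*

*Proof.* (i) Suppose $w-x\in D(x)$. For $(x',w')$ near $(x,w)$, the vector $w'-x'$ is a positive multiple of $w-x$, so it belongs to $D(x')$. This proves (1).

For existence we verify (N), identifying $K$ with an interval. Let $x\in E$ and $u\in G(x)$. The case $u=x$ is trivial, so by symmetry let $u>x$. For $x'\in E$ near $x$, the interval $G(x')$ contains $x'$ and a point near $u$. It therefore contains $x'+\frac12(u-x)$, and Theorem 3.1 applies.

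(ii) Take distinct $x,w\in K$ and put $e=w-x$. For $F_e$, the complement of the set in (5) is a nonempty subset of a line. It is therefore not open in $K$.

After a translation, choose linearly independent $v_1,v_2$ such that $\xi v_1+\eta v_2\in K$ for $|\xi|,|\eta|\le7$. Choose biorthogonal functionals $v_1^*,v_2^*\in X^*$. Let $s=s(x)$ be the point of $[-1,1]$ nearest to $\langle v_2^*,x\rangle$, and put $d(s)=v_1+(2+s)v_2$. Define
$$G(x)=\{sv_2+\lambda d(s):-1-s\le\lambda\le1-s\}\subset K,$$
$$F(x)=\{-v_1^*+\theta(v_2^*-2v_1^*):\theta\in\Theta(s)\},$$
where $\Theta(s)=\{0\}$ for $s<0$, $\Theta(0)=[0,\infty)$, and $\Theta(s)=\{2/s\}$ for $s>0$. The map $F$ is continuous where $s\neq0$. Where $s=0$, its value contains all the other values. So (6) holds.

Suppose $x=sv_2+\lambda d(s)\in G(x)$. Then $s$ is the point of $[-1,1]$ nearest to $s+\lambda(2+s)$. If $|s|<1$, this gives $\lambda=0$. If $s=\pm1$, it gives $\lambda=0$ in view of the bounds on $\lambda$. Hence $x=sv_2$.

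The functional with parameter $\theta$ takes the value $-1+\theta s$ at $d(s)$. If $s\le0$, take $u=x+d(s)$. If $s>0$, take $u=x-d(s)$. In both cases $u\in G(x)$ and $\langle y,x-u\rangle=1$ for all $y\in F(x)$. ∎

## V. APPLICATIONS TO PARTICULAR DOMAINS

By Theorem 3.1, every upper semicontinuous operator has a weak solution on a planar compact convex set, a polytope, a Euclidean ball or a circular cylinder. The following counterexample therefore has the least possible dimension. Its conical path is the rim used in [1, Example 9].

**Example 5.1.** Let $K=\{x\in\mathbb R^3:x_3\ge0,\ \sqrt{x_1^2+x_2^2}\le1-x_3\}$ and $z=(1,0,0)$. With $r=|x-z|\in[0,2]$, define
$$F(x)=\left\{-\frac{(2\cos r,\ 2\sin r,\ 1+\cos r)}{1-\cos r}\right\}\quad(x\ne z),\qquad F(z)=\{y:y_1-y_3=1\}.$$
Every value lies in the plane $F(z)$, so (6) holds.

A weak solution $x\ne z$ would maximize the functional $(2\cos r,2\sin r,1+\cos r)$ over $K$. The only maximizer is $(\cos r,\sin r,0)$. Its distance from $z$ is $2\sin(r/2)<r$, so it is not $x$. The point $z$ is not a weak solution either, since $u=(0,0,1)$ gives $\langle y,z-u\rangle=1$ for all $y\in F(z)$.

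The same obstruction occurs for semidefinite constraints. The path below is a variant of the one in [1, Proposition 12].

**Corollary 5.2.** *Let $K$ be the set of real symmetric positive semidefinite $n\times n$ matrices of trace one. Then $GVI(K,F)$ has a weak solution for every upper semicontinuous $F$ if and only if $n\le2$.*

*Proof.* For $n\le2$ the set is a point or a disc, and Theorem 3.1 applies.

For $n\ge3$ let $\gamma(t)=ww^{T}$, where $w=(\cos\theta,0,\sin\theta,0,\dots,0)^T$ and $\theta=1/(1+t)$. In terms of matrix units, $\gamma(t)\to E_{11}$, and $E_{11}+e\in K$ for $e=E_{22}-E_{11}$. For $s>0$, the principal minor of $\gamma(t)+se$ with indices $1,3$ equals $-s\sin^2\theta<0$. So $\gamma$ is a conical path, and Theorem 3.2 applies. ∎

Our last example shows that the semialgebraic hypothesis in Theorem 3.4 cannot be omitted.

**Example 5.3.** *There is a compact convex $K\subset\mathbb R^3$ that is not LNC, although $GVI(K,F)$ has a weak solution for every $F$ satisfying (4).*

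*Proof.* Let $p_k=(1/k,1/k^2)$ for $k\ge1$, and put
$$P=\operatorname{co}\big(\{0\}\cup\{p_k:k\ge1\}\big),\qquad Q=\operatorname{co}\big(\{0\}\cup\{p_k:k\text{ odd}\}\big),$$
$$K=\operatorname{co}\big((P\times\{0\})\cup(Q\times\{1\})\big).$$
These sets are compact, and $Q\times[0,1]\subset K\subset P\times[0,1]$. For even $k$, the point $p_k$ is extreme in $P$ and lies outside $Q$, so $(p_k,\frac12)\notin K$. Since $(p_k,0)\to0$ and $(0,0,1)\in K$, the set $K$ is not LNC.

For odd $k\ge3$ let $K_k=K\cap\{x:x_2\ge x_1/k\}$. The bounding plane meets $K$ in the rectangle $R_k=[0,p_k]\times[0,1]$. An extreme point of $K_k$ is either a vertex of $R_k$ or one of the finitely many extreme points of $K$ in the open half-space. So $K_k$ is a polytope.

Let $F$ satisfy (4). By Theorem 3.1, its restriction to $K_k$ has a weak solution $x^k$. If $x^k\notin R_k$, then $K_k$ is a neighborhood of $x^k$ in $K$, and $x^k$ is a weak solution on $K$. We may therefore assume that $x^k\in R_k$ for all odd $k\ge3$. Along a subsequence, $x^k\to z\in\{(0,0)\}\times[0,1]$.

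Suppose that $z$ is not a weak solution, and choose $d\in D(z)$ with $z+d\in K$. The point $(d_1,d_2)\in P$ is either zero or has slope in $(0,1]$. In either case its small positive multiples lie in $Q$. After shrinking $d$, we thus have $z+d\in Q\times[0,1]$.

The product $Q\times[0,1]$ is LNC and contains each $x^k$. Hence $x^k+\frac12d\in K$ for large $k$ in the subsequence. For such $k$ we also have $d_2\ge d_1/k$, so $x^k+\frac12d\in K_k$. Finally, $d\in D(x^k)$ for large $k$ by Lemma 2.1. This contradicts the choice of $x^k$, so $z$ is a weak solution. ∎
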